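\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\pb}{\mathbf{p}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\parahead}[1]{\medskip\noindent\textbf{#1}}

\title{Sublinear quantum entropy estimation\\ from random powers of two reflections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

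\begin{abstract}
Gur, Hsieh and Subramanian showed that Shannon and von Neumann entropies can be estimated to
within a factor $\gamma>1$ with sublinearly many purified quantum queries. We give a short,
self-contained proof of their theorems. The only quantum subroutine is a Hadamard test on a
random power of a product of two reflections. There is no singular value transformation, phase
estimation, amplitude estimation or polynomial approximation. The proof also improves the bounds.
For inputs of dimension $n$ and entropy at least $1$, it gives:
\begin{itemize}
\item $\Ot\big(n^{\frac{1}{2\gamma^2}}\big)$ queries for the Shannon entropy of a distribution,
in place of $\Ot\big(n^{\frac{1+\eta}{2\gamma^2}}\big)$;
\item $\Ot\big(n^{\frac{1}{\gamma^2}}\big)$ queries for the von Neumann entropy of a density
matrix, in place of $\Ot\big(n^{\frac12+\frac{1+\eta}{2\gamma^2}}\big)$.
\end{itemize}
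The earlier bounds hold for $\eta>0$ under the stronger promise that the entropy exceeds
$3\gamma+4/\eta$ bits.
\end{abstract}

\tableofcontents

\section{Introduction}

The Shannon entropy $H(\pb)=-\sum_i p_i\ln p_i$ of a distribution $\pb=(p_1,\dots,p_n)$ and the
von Neumann entropy $S(\rho)=-\Tr(\rho\ln\rho)$ of an $n$-dimensional state $\rho$ determine how
far a classical or quantum source can be compressed. Both are expensive to estimate for the same
reason: much of the entropy may come from outcomes that are individually too rare to be observed.

The cost falls sharply if it is enough to know the entropy up to a factor $\gamma>1$. Batu,
Dasgupta, Kumar and Rubinfeld \cite{BDKR05} observed that probabilities below about
$n^{-1/\gamma^2}$ then need not be told apart, and obtained a classical algorithm with sublinear
sample complexity. Gur, Hsieh and Subramanian \cite{GHS21} brought this idea to quantum algorithms
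that can query a unitary preparing a purification of the input. Their Theorems 1 and 2 state that,
for $\eta>0$ and inputs with more than $3\gamma+4/\eta$ bits of entropy,
\begin{equation}\label{eq:ghs}
\Ot\Big(n^{\frac{1+\eta}{2\gamma^2}}\Big)
\qquad\text{and}\qquad
\Ot\Big(n^{\frac12+\frac{1+\eta}{2\gamma^2}}\Big)
\end{equation}
queries suffice for a $\gamma$-multiplicative estimate of $H(\pb)$ and of $S(\rho)$, respectively.

Their proof uses quantum singular value estimation to separate heavy elements from light ones. On
the heavy elements it approximates the logarithm by power functions, approximates those by bounded
polynomials, and implements the polynomials by the quantum singular value transformation (QSVT)
\cite{GSLW19}. Amplitude estimation \cite{BHMT02} then reads off two power sums and the mass of the
light elements. Each of these tools has a substantial proof of its own, which prompts the following
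question.

\begin{center}
\emph{Does sublinear quantum entropy estimation have a short proof from first principles?}
\end{center}

\subsection{Main results}

We give such a proof. The idea is to replace $\ln p$ by $\ln(p+\beta)$, or by
$\frac12\ln(p^2+\beta^2)$ for quantum states. This one change does two jobs. First, it ignores
differences between probabilities far below $\beta$, and a single chain of inequalities bounds the
loss, so there is no need to sort elements into heavy and light. Second, as a function of the
rotation angle of a Grover iterate, the shifted logarithm has Fourier coefficients exactly
proportional to $r^k/k$ for $k\ge1$, with a suitable $r<1$. Running $k$ iterations with probability
proportional to $r^k/k$ therefore gives an unbiased estimator of it, and no approximation theory is
needed.

\subsubsection{Estimating Shannon entropy}

Entropies are measured in nats throughout. The oracles are defined in Section~\ref{sec:model}.

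\begin{theorem}\label{thm:class}
Let $\gamma>1$. Given a purified query oracle for a distribution $\pb$ on $[n]$ with $H(\pb)\ge1$,
a quantum algorithm can output a $\gamma$-multiplicative estimate of $H(\pb)$ with probability at
least $2/3$, using $\Ot\big(n^{1/(2\gamma^2)}\big)$ queries.
\end{theorem}

Since $3\gamma+4/\eta$ bits is more than one nat, this implies \cite[Theorem 1]{GHS21} for every
$\gamma>1$ and $\eta>0$.

\subsubsection{Estimating von Neumann entropy}

Changing one of the two reflections gives the result for mixed states.

\begin{theorem}\label{thm:quant}
Let $\gamma>1$. Given a purified query oracle for a density matrix $\rho\in\mathbb{C}^{n\times n}$
with $S(\rho)\ge1$, a quantum algorithm can output a $\gamma$-multiplicative estimate of $S(\rho)$
with probability at least $2/3$, using $\Ot\big(n^{1/\gamma^2}\big)$ queries.
\end{theorem}

As $\frac1{\gamma^2}<\frac12+\frac1{2\gamma^2}$, this implies \cite[Theorem 2]{GHS21} and improves
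it by a polynomial factor. For example, an estimate within a factor of two costs $\Ot(n^{1/4})$
queries, whereas the exponent in \eqref{eq:ghs} exceeds $5/8$.

\subsection{Related work}

We know of no earlier proof of \eqref{eq:ghs} other than that of \cite{GHS21}.
Table~\ref{tab:comp} compares it with ours. That paper also gives lower bounds, which we do not
revisit.

\begin{table}[htb]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\toprule
 & \cite{GHS21} & This work\\
\midrule
Small probabilities & split off by singular value estimation & absorbed by the shift $\beta$\\
Logarithm & power functions, polynomials, QSVT & the series for $\ln(1-z)$\\
Readout & amplitude estimation & a sample mean\\
\midrule
Entropy promise & more than $3\gamma+4/\eta$ bits & at least $1$ nat\\
Queries for $H(\pb)$ & $\Ot\big(n^{(1+\eta)/(2\gamma^2)}\big)$ & $\Ot\big(n^{1/(2\gamma^2)}\big)$\\
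Queries for $S(\rho)$ & $\Ot\big(n^{1/2+(1+\eta)/(2\gamma^2)}\big)$ & $\Ot\big(n^{1/\gamma^2}\big)$\\
\bottomrule
\end{tabular}
\caption{Ingredients and guarantees of the two proofs.}
\label{tab:comp}
\end{table}

Most other work in this model concerns additive error. Li and Wu \cite{LW19} estimate Shannon
entropy by analysing the output distribution of amplitude estimation. Gily\'en and Li \cite{GL20}
treat both entropies using QSVT and a polynomial approximation of the logarithm. Later algorithms
improve the dependence on the precision, the rank or the smallest eigenvalue
\cite{WGL22,WZYW22,SJ25,CGL26,HLZ26}. Used as black boxes, they need about $\sqrt n$ or $n$ queries
on general inputs, and so do not give \eqref{eq:ghs}. An adaptation of one of them would inherit
its reliance on amplitude estimation or on a polynomial transformation theorem.

Several of our ingredients come from earlier work. The scale $\beta\approx n^{-1/\gamma^2}$ is that
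of \cite{BDKR05,GHS21}. Our projectors for distributions are those of \cite{GL20}. Our projectors
for states are a form of the swap-based block encoding of $\rho$ due to Low and Chuang \cite{LC19},
which has been used for additive entropy estimation, for instance in \cite{WGL22,HLZ26}. Using it
instead of the encoding of $\sqrt{\rho/n}$ chosen in \cite{GHS21} is what accounts for the better
exponent in Theorem~\ref{thm:quant}. The spectral analysis of a product of two reflections is
standard \cite{BHMT02,Sze04}.

The closest algorithmic precedent is due to Tosta, de Lima Silva, Camilo and Aolita \cite{TSCA23}.
They estimate matrix functions by sampling a degree from a truncated Chebyshev expansion and running
a Hadamard test on that power of a walk operator. Lin and Tong \cite{LT22} had earlier sampled
Fourier modes in the same way. Fourier approximations have been applied to entropy in
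\cite{CLW20,WZW22}, and Chebyshev approximations of the logarithm are common in classical trace
estimation \cite{HMAS16}. The series \eqref{eq:series} is a textbook identity. Our contribution is
to observe that the function it represents exactly is already a multiplicative proxy for the entropy
(Lemma~\ref{lem:smooth}), and to assemble a complete proof around this. No result of the papers
above is used without proof.

\section{Preliminaries and notation}

We write $[n]=\{1,\dots,n\}$. When the input is a state $\rho$, the vector $\pb$ denotes its
eigenvalues, so that in both problems the target is
\[
H=\sum_i p_i\ln\frac1{p_i}\le\ln n .
\]
Indices always range over those $i$ with $p_i>0$.

\subsection{Multiplicative estimates}

A $\gamma$-multiplicative estimate of $H$ is a number in $[H/\gamma,\gamma H]$. This notion does not
depend on the base of the logarithm. As in \cite{GHS21}, $\Ot$ suppresses polylogarithmic factors
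and factors that depend only on $\gamma$; ours are made explicit in \eqref{eq:final}. Constants in
$\Oh$ are absolute. The success probability $2/3$ can be raised to $1-\nu$ by taking the median of
$\Oh(\ln(1/\nu))$ runs.

\subsection{Input model}\label{sec:model}

A purified query oracle for $\rho=\sum_i p_i\proj{\psi_i}$ is a unitary $U$ on a system register and
an ancillary register such that
\begin{equation}\label{eq:oracle}
U\ket0=\ket\Psi=\sum_i\sqrt{p_i}\,\ket{\psi_i}\ket{\phi_i},
\end{equation}
where $\{\ket{\psi_i}\}$ and $\{\ket{\phi_i}\}$ are unknown orthonormal families. An oracle for a
distribution $\pb$ is the special case in which $\ket{\psi_i}=\ket i$. A query is one use of $U$ or
$U^\dagger$. To treat both problems together, we put
\[
c=1\ \text{ for distributions},\qquad c=2\ \text{ for general states}.
\]

\subsection{Algorithmic tools}\label{sec:tools}

\parahead{Reflections:} The reflection $2\proj\Psi-I=U(2\proj0-I)U^\dagger$ costs two queries. So
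does its controlled version, since only the middle factor has to be controlled. The same holds for
its negative.

\parahead{The Hadamard test:} Given a unitary $V$ and a state $\sigma$, prepare a qubit in $\ket+$,
apply $V$ to $\sigma$ controlled on this qubit, and measure the qubit in the basis $\ket\pm$. On a
pure state $\ket v$ the outcome $Y=\pm1$ has probability $\frac14\|(I\pm V)\ket v\|^2$. By
linearity, in general
\begin{equation}\label{eq:had}
\E[Y]=\tfrac12\Tr\big(\sigma(V+V^\dagger)\big).
\end{equation}

\section{Estimating entropy using two reflections}

Both theorems are obtained by choosing parameters in the following lemma, which needs no promise on
the entropy.

\begin{lemma}\label{lem:main}
For all $s,\delta\in(0,1]$, there is a quantum algorithm that makes
\[
\Oh\bigg(\Big(\frac{n^s}{\delta}\Big)^{c/2}\,\frac{\ln(2n/\delta)}{\delta^2}\bigg)
\]
queries and, with probability at least $2/3$, outputs a number $\hat H$ with
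$sH-3\delta\le\hat H\le H$.
\end{lemma}

We first replace $H$ by a smoothed entropy. We then express the $p_i$ through a pair of projectors,
and show how to estimate the smoothed entropy by reflecting about them.

\subsection{Smoothing the entropy}

For $\beta>0$, define
\[
H_\beta=\frac1c\sum_i p_i\ln\frac{1}{p_i^c+\beta^c}.
\]

\begin{lemma}\label{lem:smooth}
For every $s\in(0,1]$, we have $\ sH-\beta n^s\le H_\beta\le H$.
\end{lemma}

\begin{proof}
For $p\in(0,1]$, using $p\le p^s$ and $1+y\le\ee^y$,
\[
p\;\le\;(p^c+\beta^c)^{1/c}\;\le\;p+\beta\;\le\;p^s(1+\beta p^{-s})\;\le\;p^s\exp(\beta p^{-s}).
\]
Put $p=p_i$, take negative logarithms, multiply by $p_i$ and sum. This gives
$H\ge H_\beta\ge sH-\beta\sum_i p_i^{1-s}$. If $m\le n$ of the $p_i$ are nonzero, then concavity of
$p^{1-s}$ gives $\sum_i p_i^{1-s}\le m\,(1/m)^{1-s}\le n^s$.
\end{proof}

\subsection{Encoding the probabilities in two projectors}

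Take two system registers $A,C$ and one ancillary register $B$. Define
\[
\ket{v_i}=\ket\Psi_{AB}\ket{\psi_i}_C,
\qquad
\sigma=\sum_i p_i\proj{v_i}=\proj\Psi_{AB}\otimes\rho_C .
\]
We can prepare $\sigma$ by making two copies of $\ket\Psi$ and discarding the ancilla of the second.
Define the projectors
\[
Q=\proj\Psi_{AB}\otimes I_C,
\qquad
P=\begin{cases}
\sum_{j=1}^n\proj{j}_A\otimes I_B\otimes\proj{j}_C & \text{if }c=1,\\[3pt]
I_A\otimes\proj\Psi_{CB} & \text{if }c=2.
\end{cases}
\]
When $c=1$, reflecting about $P$ only compares two labels and needs no query. By
Section~\ref{sec:tools}, a controlled application of $(2Q-I)(I-2P)$ costs at most four queries in
either case.

\begin{lemma}\label{lem:proj}
For every $i$, we have $Q\ket{v_i}=\ket{v_i}$ and $QP\ket{v_i}=p_i^c\ket{v_i}$.
\end{lemma}

\begin{proof}
The first identity is immediate. If $c=1$, then
$P\ket{v_i}=\sqrt{p_i}\,\ket i_A\ket{\phi_i}_B\ket i_C$, and $\ket i\ket{\phi_i}$ has inner product
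$\sqrt{p_i}$ with $\ket\Psi$. Hence $QP\ket{v_i}=p_i\ket{v_i}$. If $c=2$, then
\[
\bra\Psi_{CB}\big(\ket\Psi_{AB}\ket{\psi_i}_C\big)
=\sum_{j,l}\sqrt{p_jp_l}\,\langle\psi_l|\psi_i\rangle\langle\phi_l|\phi_j\rangle\ket{\psi_j}_A
=p_i\ket{\psi_i}_A ,
\]
so $P\ket{v_i}=p_i\ket{\psi_i}_A\ket\Psi_{CB}$. The same calculation with $A$ and $C$ exchanged
gives $QP\ket{v_i}=p_i^2\ket{v_i}$.
\end{proof}

\subsection{Estimating a logarithm from random powers}

\begin{lemma}\label{lem:log}
Let $P,Q$ be any orthogonal projectors, and let $\ket{v_i}$ be unit vectors with
$Q\ket{v_i}=\ket{v_i}$ and $QP\ket{v_i}=x_i\ket{v_i}$, where $x_i\in[0,1]$. For
$\lambda,\delta\in(0,1]$, put
\[
W=(2Q-I)(I-2P),\qquad \sigma=\sum_i p_i\proj{v_i},\qquad G=\sum_i p_i\ln\frac1{x_i+\lambda}.
\]
With probability at least $2/3$, Algorithm~\ref{alg:log} returns $\hat G$ with
$|\hat G-G|\le\delta$. It always uses $\Oh\big(\lambda^{-1/2}\delta^{-2}\ln(2/\lambda)\big)$ copies
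of $\sigma$ and controlled applications of $W$.
\end{lemma}

\begin{algorithm}[ht]
\caption{\textsc{ShiftedLog}$(\lambda,\delta)$ -- Estimate $G$ to additive precision $\delta$.}
\label{alg:log}
\begin{algorithmic}[1]
\State Let $r\in(0,1)$ solve $(1-r)^2=4r\lambda$.
  \Comment{$r=(\sqrt{1+\lambda}-\sqrt\lambda)^2$}
\State Set $L=-\ln(1-r)$ and $T=\lceil24L^2/\delta^2\rceil$.
  \Comment{$L=\sum_{k\ge1}r^k/k$}
\State Draw $K_1,\dots,K_T$ independently, with $\Pr[K_t=k]=r^k/(kL)$ for $k\ge1$.
\State If $K_1+\dots+K_T>3T/(L\sqrt\lambda)$, abort.\label{step:abort}
\State For each $t$, let $Y_t$ be the outcome of the Hadamard test of $W^{K_t}$ on a fresh copy of
  $\sigma$.
\State \Return $\hat G=\ln(4r)+\frac{2L}{T}(Y_1+\dots+Y_T)$.
\end{algorithmic}
\end{algorithm}

\begin{proof}
\textbf{Correctness:} Choose $\theta_i$ with $\cos\theta_i=1-2x_i$. Since $2Q-I$ fixes $\ket{v_i}$,
we have $W^\dagger\ket{v_i}=(I-2P)\ket{v_i}$, and therefore
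\[
(W+W^\dagger)\ket{v_i}=2Q(I-2P)\ket{v_i}=2\cos\theta_i\,\ket{v_i}.
\]
As $W$ is unitary, $\ket{v_i}$ is a combination of eigenvectors of $W$ with eigenvalues
$\ee^{\pm\ii\theta_i}$. Hence $(W^k+W^{-k})\ket{v_i}=2\cos(k\theta_i)\ket{v_i}$, and
\eqref{eq:had} shows that the Hadamard test of $W^k$ on $\sigma$ has mean
$\sum_i p_i\cos(k\theta_i)$.

Next, take real parts in $\sum_{k\ge1}z^k/k=-\ln(1-z)$ at $z=r\ee^{\ii\theta_i}$. Since
$|1-z|^2=(1-r)^2+4rx_i=4r(x_i+\lambda)$, we get
\begin{equation}\label{eq:series}
\ln(4r)+2\sum_{k\ge1}\frac{r^k}{k}\cos(k\theta_i)=\ln\frac1{x_i+\lambda}.
\end{equation}
Consider the algorithm without step~\ref{step:abort}. Multiplying \eqref{eq:series} by $p_i$ and
summing shows that $\E[\hat G]=G$. The $Y_t$ are independent signs, so $\hat G$ has variance at most
$4L^2/T\le\delta^2/6$. By Chebyshev's inequality, $|\hat G-G|>\delta$ with probability at most
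$1/6$. Moreover,
\[
\E[K_t]=\frac{r}{(1-r)L}=\frac{\sqrt r}{2L\sqrt\lambda}\le\frac1{2L\sqrt\lambda},
\]
so by Markov's inequality step~\ref{step:abort} aborts with probability at most $1/6$. The total
failure probability is at most $1/3$.

\parahead{Complexity:} From $1-2r<(1-r)^2\le4r$ we get $r>1/6$, and hence
\[
\frac16<r\le L=\frac12\ln\frac1{4r\lambda}\le\frac12\ln\frac2\lambda .
\]
In particular $T=\Oh(L^2/\delta^2)$. By step~\ref{step:abort}, the number of applications of $W$,
and so also the number of copies of $\sigma$, is at most
$3T/(L\sqrt\lambda)=\Oh\big(\lambda^{-1/2}\delta^{-2}\ln(2/\lambda)\big)$.
\end{proof}

\subsection{Proving Lemma~\ref{lem:main} and Theorems~\ref{thm:class} and~\ref{thm:quant}}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Set $\beta=\delta n^{-s}$ and run Algorithm~\ref{alg:log} with $\lambda=\beta^c$ and the projectors
of Lemma~\ref{lem:proj}. Then $x_i=p_i^c$, so $G=cH_\beta$. Output $\hat H=\hat G/c-\delta$. If
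$|\hat G-G|\le\delta$, then $H_\beta-2\delta\le\hat H\le H_\beta$, and Lemma~\ref{lem:smooth} gives
$sH-3\delta\le\hat H\le H$. Each copy of $\sigma$ and each controlled $W$ costs at most four
queries, and $\lambda^{-1/2}=(n^s/\delta)^{c/2}$, so the query bound follows from
Lemma~\ref{lem:log}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:class} and~\ref{thm:quant}]
The promise gives $\ln n\ge H\ge1$. Apply Lemma~\ref{lem:main} with
\[
\delta=\frac{1-\gamma^{-2}}{3\ln n},\qquad s=\gamma^{-2}+3\delta\le1 .
\]
With probability at least $2/3$,
\[
H\;\ge\;\hat H\;\ge\;\frac H{\gamma^2}+3\delta(H-1)\;\ge\;\frac H{\gamma^2},
\]
so $\gamma\hat H$ is a $\gamma$-multiplicative estimate of $H$. Since
$n^s\le\ee\,n^{1/\gamma^2}$, the number of queries is
\begin{equation}\label{eq:final}
\Oh\bigg(n^{\frac{c}{2\gamma^2}}\Big(\frac{\ln n}{1-\gamma^{-2}}\Big)^{2+\frac c2}
\ln\frac{n}{1-\gamma^{-2}}\bigg)=\Ot\Big(n^{\frac{c}{2\gamma^2}}\Big).
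\end{equation}
The case $c=1$ is Theorem~\ref{thm:class}, and the case $c=2$ is Theorem~\ref{thm:quant}.
\end{proof}

\parahead{Remark 1.} The analysis uses $n$ only as an upper bound on the number of nonzero $p_i$. In
the query bounds it can therefore be replaced by any known bound on the support size or the rank.
The algorithm never needs a controlled oracle. If $U$ acts on $q$ qubits, it uses $\Oh(q)$ further
one- and two-qubit gates per query, since each reflection is a test for zero or for equality.

\parahead{Remark 2.} Gur, Hsieh and Subramanian derive their theorems from a lemma about general
projected unitary encodings. Appendix~\ref{app:enc} shows that Lemmas~\ref{lem:smooth}
and~\ref{lem:log} cover that setting too.

\section{Conclusions and outlook}

Sublinear multiplicative estimation of both entropies follows from one inequality for a shifted
logarithm and one exact series for it. The price of using a sample mean is the factor $\delta^{-2}$
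in Lemma~\ref{lem:log}. This is polylogarithmic for fixed $\gamma$. However, the additive estimator
obtained by taking $s=1$ in Lemma~\ref{lem:main} has a worse dependence on the precision than those
of \cite{GL20,CGL26,HLZ26}.

Theorem~\ref{thm:quant} shows that the query exponent for von Neumann entropy tends to zero as
$\gamma$ grows, as it does for Shannon entropy. We do not know whether the exponents $1/(2\gamma^2)$
and $1/\gamma^2$ are optimal for fixed $\gamma>1$.

\appendix
\section{Estimating entropy from a projected unitary encoding}\label{app:enc}

This appendix is not needed for Theorems~\ref{thm:class} and~\ref{thm:quant}. Lemma~1 of
\cite{GHS21} concerns a unitary $V$ and known projectors $\Pi,\widetilde\Pi$ with a singular value
decomposition
\[
\Pi V\widetilde\Pi=\frac1\alpha\sum_i\sqrt{p_i}\,\ket{u_i}\!\bra{v_i},\qquad\alpha\ge1 .
\]
For $0<\epsilon<1$ and entropy at least $3\gamma+1/(2\epsilon)$ bits, it gives a
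$(1+2\epsilon)\gamma$-multiplicative estimate with $\Ot(\alpha n^{1/(2\gamma^2)}/\epsilon)$ uses of
$V$ and $V^\dagger$. The proof there treats exact encodings, and its algorithms start from a state,
supplied by the oracle, in which the $i$th singular value has weight $p_i$. Accordingly, we take the
encoding to be exact and assume that $\sigma=\sum_i p_i\proj{v_i}$ can be prepared with $\Oh(1)$
queries.

Put $Q=\widetilde\Pi$ and $P=V^\dagger\Pi V$. Then $Q\ket{v_i}=\ket{v_i}$ and
$QP\ket{v_i}=(p_i/\alpha^2)\ket{v_i}$, and a controlled $W$ uses $V$ and $V^\dagger$ once each. Run
Algorithm~\ref{alg:log} with
\[
\delta=\frac1{5\gamma^2},\qquad\beta=\delta n^{-1/\gamma^2},\qquad\lambda=\frac\beta{\alpha^2}.
\]
Here $G=H_\beta+2\ln\alpha$, with $c=1$ in the definition of $H_\beta$. By Lemma~\ref{lem:log}, and
by Lemma~\ref{lem:smooth} with $s=\gamma^{-2}$, the number
$\tilde H=\gamma(\hat G-2\ln\alpha-\delta)$ satisfies
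\[
\frac{H-3/5}{\gamma}\le\tilde H\le\gamma H
\]
with probability at least $2/3$. The promise implies $H\ge\frac{1+2\epsilon}{2\epsilon}\ln2$, so
$\frac35<\ln2\le\frac{2\epsilon}{1+2\epsilon}H$. Hence $\tilde H\ge H/((1+2\epsilon)\gamma)$, as
required. The number of uses of $V$ and $V^\dagger$, and of copies of $\sigma$, is
\[
\Oh\big(\gamma^5\,\alpha\,n^{1/(2\gamma^2)}\ln(2\alpha\gamma n)\big)
=\Ot\big(\alpha\,n^{1/(2\gamma^2)}\big),
\]
which does not depend on $\epsilon$ and stays bounded as $\gamma\to1$.

\end{document}
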